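# Frequentist Inconsistency of Variational Bayes with an Exact Ideal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes (VB) is often justified by a transfer principle of Wang and Blei: when the variational log likelihood is regular, the VB posterior should be consistent and its mean asymptotically normal. We determine how far this principle holds. The deciding quantity is the missing information $J_n$, which the variational log likelihood does not see. We prove that (1) the squared error of VB is at most of order $\{1+\log(J_n/n)\}/n$, and this bound is attained, and (2) when $J_n$ is large, VB maximizes a likelihood penalized by the log missing information. Consistency therefore survives all subexponential growth of $J_n$, but can fail at any exponential rate. We apply the theory to Gaussian time series models in which the variational log likelihood is exact and the posterior satisfies the Bernstein–von Mises theorem. In a first-order moving average model, mean-field VB converges to a wrong value, and for a single series this value is random. With i.i.d. series of random lengths, the VB estimate can converge at any polynomial rate slower than the parametric one, with a Fréchet limit. In a feedback system, VB is consistent if and only if the plant is not explosive.

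**Keywords:** variational Bayes, inconsistency, missing information, Bernstein–von Mises, data augmentation, time series

## 1 Introduction

Bayesian models are often built by adding unobserved variables that make the likelihood simple. Variational Bayes (VB) then approximates the joint posterior by a distribution under which these variables are independent of the parameter. This paper asks what that independence can cost in large samples.

We first fix notation. The data $x$ consist of $n$ scalar observations, drawn under a true value $\theta_0$. The global variable $\theta$ lies in a bounded interval $\Theta=(a,b)$ containing $\theta_0$. Its prior density is positive and twice continuously differentiable on $[a,b]$. The local variables are $z$. The usual model splits the data into $m$ groups,
$$p(\theta,z,x)=p(\theta)\prod_{i=1}^m p(z_i\mid\theta)\,p(x_i\mid z_i,\theta).\tag{1}$$

VB maximizes the evidence lower bound
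$$\mathrm{ELBO}(q,r)=\int q(\theta)\Big\{L(\theta,r)+\log\frac{p(\theta)}{q(\theta)}\Big\}d\theta,\qquad L(\theta,r)=\int r(z)\log\frac{p(x,z\mid\theta)}{r(z)}\,dz,$$
over all densities $q$ on $\Theta$ and all $r$ in a family $\mathcal R$. Mean-field VB takes $\mathcal R$ to be the product distributions. We write $(q^*,r^*)$ for a global maximizer, which exists in all our examples. The *VB posterior* is $q^*$, and its mean $\hat\theta^*_n$ is the *VB estimate*.

Wang and Blei (2019) analyze $q^*$ through the *variational log likelihood* $M_n(\theta)=\sup_{r\in\mathcal R}L(\theta,r)$ and the *VB ideal* $\pi^*(\theta)\propto p(\theta)e^{M_n(\theta)}$. Their Assumption 1 asks for prior mass, consistent tests, and local asymptotic normality (LAN) of $M_n$. They deduce a Bernstein–von Mises theorem for the ideal. They then transfer consistency and asymptotic normality to $q^*$ and $\hat\theta_n^*$.

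The transfer, their Lemma 4, uses a further condition. Their Assumption 3 bounds derivatives in $\theta$ of $\log p(x,z\mid\theta)$ and of $M_n$, and the proof treats the constants as free of $n$. LAN already makes the curvature of $M_n$ diverge, so these constants must be allowed to grow. How fast may they grow, and what does VB do beyond that point?

We answer both questions. Our counterexamples satisfy their Assumption 1, and the ideal in each is the exact posterior. Hence no improvement in the quality of $M_n$ can remove the failures.

### 1.1 Main ideas

**Windows.** A local factor $r$ fits some values of $\theta$ better than others. We measure the fit by its *window*
$$w_r(\theta)=\exp\{L(\theta,r)-M_n(\theta)\}\in[0,1].$$
The VB posterior is proportional to the ideal times one window. VB selects the window that captures the most ideal mass.

**Missing information.** Let $p_\theta$ be the conditional law of $z$ given $x$ and $\theta$. We call the ideal *exact* if $\mathcal R$ contains every $p_\theta$. Then $M_n$ is the log likelihood, $\pi^*$ is the posterior, and $w_r(\theta)=e^{-\mathrm{KL}(r\|p_\theta)}$. The Fisher information $J_n(\theta)$ of the family $p_\theta$ is the *missing information* (Orchard and Woodbury, 1972).

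The widest window near $\theta$ typically has width about $J_n(\theta)^{-1/2}$. So VB gives up likelihood in exchange for width. When the local variables enter the model through an unstable recursion, the log width is as large as the log likelihood.

**Results.**

- Theorem 4 gives the best possible contraction rate under a bound $J_n$ on the missing information. VB is consistent whenever $\log J_n=o(n)$.
- Theorem 5 identifies the limit of VB when windows are exponentially narrow.
- Theorem 6 is a variational Bernstein–von Mises theorem for large missing information. The center maximizes $\pi^*(\theta)/\sqrt{J_n(\theta)}$.
- Corollaries 7–10 give the wrong limits, the random limit, and the Fréchet law. They show that $\log J_n\asymp n$ can destroy consistency, and that $\log J_n\asymp\sqrt n$ can destroy asymptotic normality in a fixed i.i.d. model.

| Name | Definition |
|---|---|
| VB ideal | $\pi^*(\theta)\propto p(\theta)e^{M_n(\theta)}$ |
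| Window | $w_r(\theta)=e^{L(\theta,r)-M_n(\theta)}$ |
| Captured mass | $Z(r)=\int\pi^*w_r\,d\theta$ |
| Width on a set $U$ | $v_n(U)=\sup_{r\in\mathcal R}\int_Uw_r\,d\theta$ |
| Bhattacharyya distance | $B(\theta,\theta')=-\log\int\sqrt{p_\theta p_{\theta'}}\,dz$ |

*Table 1: Glossary.*

**Related work.** Two lines of research bear on this paper. The first is the asymptotics of VB. Zhang and Gao (2020) and Yang et al. (2020) derive contraction rates from bounds on the optimal variational objective. Nguyen et al. (2026) prove consistency when the optimal KL divergence is bounded. The upper bound in Theorem 4 is a routine argument of this kind, included to match our lower bounds.

The closest result is that of Han and Yang (2019). For i.i.d. models with moment conditions on the conditional scores, they show that mean-field VB is centered at the maximum likelihood estimate (MLE), with precision given by the complete-data information. This corrects the variance in the transfer principle and leaves the center intact. We show that the center can also fail.

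Inconsistency of variational methods has been proved by Wang and Titterington (2004), Westling and McCormick (2019), and Frazier et al. (2023). Turner and Sahani (2011) describe a bias toward parameters at which the bound is tight. In those works $\mathcal R$ does not contain $p_\theta$, so $M_n$ is already distorted. Frazier et al. also show that the maximizer of $M_n$ is consistent if the gap to the log likelihood at $\theta_0$ is $o(n)$. In our examples that gap is zero everywhere. We know of no earlier inconsistency result for VB with a regular, exact ideal.

The second line concerns data augmentation and coding. The choice of local variables is known to affect the mixing of samplers (Papaspiliopoulos et al., 2007) and the speed and accuracy of VB (Tan and Nott, 2013). We find that it can decide consistency. Lemma 1 is the collapsed bound of King and Lawrence (2006) and Hensman et al. (2012), written relative to the ideal. The criterion in Theorem 6 has the form of the minimum message length criterion of Wallace and Freeman (1987), with missing information in place of Fisher information.

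**This paper.** Section 2 studies windows. Section 3 states the general theorems, Section 4 applies them, and Section 5 discusses their scope. Proofs that are only sketched in the text are given in full in the appendix.

## 2 Windows on the VB ideal

### 2.1 The VB posterior as a windowed ideal

Wang and Blei optimize the local factor first. Optimizing the global factor first gives an exact relation between the VB posterior and the ideal.

**Lemma 1.** *For $Z(r)>0$, let $q_r=\pi^*w_r/Z(r)$. Then*
$$\mathrm{ELBO}(q,r)=\log\int p(\theta)e^{M_n(\theta)}d\theta+\log Z(r)-\mathrm{KL}(q\|q_r).$$
*Hence $r^*$ maximizes $Z$, and $q^*=q_{r^*}$.*

*Proof.* Substitute $L(\theta,r)=M_n(\theta)+\log w_r(\theta)$ in the definition of the ELBO. ∎

### 2.2 The width of a window

The choice $r=p_\theta$ bounds the width from below. The next lemma bounds it from above, for all $r$ at once.

**Lemma 2.** *If the ideal is exact, then every $r$ satisfies $w_r(\theta)w_r(\theta')\le e^{-2B(\theta,\theta')}$. Consequently*
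$$v_n(U)\le\sup_{\theta'\in U}\int_Ue^{-B(\theta,\theta')}d\theta.$$

*Proof.* By Jensen's inequality,
$$\tfrac12\{\mathrm{KL}(r\|p_\theta)+\mathrm{KL}(r\|p_{\theta'})\}=-\int r\log\frac{\sqrt{p_\theta p_{\theta'}}}{r}\ge B(\theta,\theta').$$
Choose $\theta'\in U$ with $w_r(\theta')\ge(1-\eta)\sup_Uw_r$. Then $(1-\eta)w_r(\theta)^2\le e^{-2B(\theta,\theta')}$ on $U$. Take square roots, integrate, and let $\eta\downarrow0$. ∎

When $B$ is quadratic, the two-point inequality determines the exact width and the shape of the widest window.

**Lemma 3.** *Let $f_n:\mathbb R\to[0,1]$ be measurable, with $f_n(u)f_n(u')\le e^{-(u-u')^2/4}$ for all $u,u'$. Then $\int f_n\le\sqrt{2\pi}$. If $\int f_n\to\sqrt{2\pi}$, there are numbers $c_n$ such that*
$$\int\big|f_n(u)-e^{-(u-c_n)^2/2}\big|\,du\to0.$$

*Proof sketch.* The bound is a case of the Prékopa–Leindler inequality. We prove both claims directly by bounding the diameters of level sets. See Appendix A. ∎

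## 3 Frequentist limits of variational Bayes

### 3.1 The rate of contraction

**Assumption 1 (Regular ideal).** For some $\kappa>0$,
$$\int e^{\kappa n(\theta-\theta_0)^2}\pi^*(\theta)\,d\theta=O_P(1),\qquad \sup_{|\theta-\theta_0|\le n^{-1/2}}\frac{\sqrt n}{\pi^*(\theta)}=O_P(1).$$

Let $J_n\ge n$ be constants. We say that *the missing information is at most $J_n$* if, with probability tending to one, some $r\in\mathcal R$ satisfies
$$-\log w_r(\theta)\le J_n(\theta-\theta_0)^2\quad\text{for }|\theta-\theta_0|\le J_n^{-1/2}.\tag{2}$$
Derivative bounds of the kind used by Wang and Blei imply (2). Indeed, let $r$ be optimal at $\theta_0$, and suppose $L(\cdot,r)$ and $M_n$ have second derivatives bounded by $J_n$. Then $M_n-L(\cdot,r)$ has its minimum, zero, at $\theta_0$, and Taylor's theorem gives (2).

**Theorem 4 (Optimal rate).**

1. *Under Assumption 1, if the missing information is at most $J_n$, then*
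$$\int(\theta-\theta_0)^2q^*(\theta)\,d\theta\le\frac{\log(J_n/n)+O_P(1)}{2\kappa n}.$$
*In particular, VB is consistent if $\log J_n=o(n)$.*

2. *Let $J_n/n\to\infty$ and $\log J_n=o(n)$. There is a sequence of models (1) with exact mean-field ideal and missing information at most $J_n$, satisfying Assumption 1 for every $\kappa<1/2$, in which*
$$\int(\theta-\theta_0)^2q^*(\theta)\,d\theta=(1+o_P(1))\frac{\log(J_n/n)}{n}.$$

*Proof sketch.* The window in (2) captures mass of order at least $\sqrt{n/J_n}$, and $q^*\le\pi^*/Z(r^*)$. For the lower bound we place a wide window in the tail of the posterior. See Appendix B. ∎

Thus both the rate and its constant are sharp. The models in part 2 are built for the purpose and change with $n$. Those of Section 4 are standard.

### 3.2 The limit of the VB posterior

Fix a sequence of data sets, and let $U_\epsilon(\theta)=(\theta-\epsilon,\theta+\epsilon)\cap\Theta$. We call $\lambda:[a,b]\to[0,\infty)$ the *width exponent* if, for every $\theta\in[a,b]$,
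$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\Big|\frac1n\log v_n(U_\epsilon(\theta))+\lambda(\theta)\Big|=0.\tag{3}$$
It may be discontinuous, and it may depend on the data.

**Theorem 5 (Penalized limit).** *Suppose that $\{M_n(\theta_0)-M_n(\theta)\}/n$ converges uniformly to a function $K$ that is continuous on $[a,b]$, and that the width exponent $\lambda$ exists. Then $K+\lambda$ attains its minimum on $[a,b]$. For every open set $O$ containing all its minimizers, there is $c>0$ such that*
$$q^*(\Theta\setminus O)\le e^{-cn}\quad\text{for all large }n.$$
*Moreover, $q(\Theta\setminus O)\to0$ for any $(q,r)$ whose ELBO is within $o(n)$ of the maximum.*

*Proof sketch.* Up to a common factor, the best window near $\theta$ captures mass $e^{-n\{K(\theta)+\lambda(\theta)\}+o(n)}$. Lemma 1 and a finite cover finish the argument. See Appendix C. ∎

In a regular model $K'(\theta_0)=0$. So VB is inconsistent as soon as $\lambda$ has a nonzero derivative at $\theta_0$.

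### 3.3 The normal approximation

Theorem 5 cannot detect a bias that tends to zero. The next theorem locates the VB posterior precisely enough to do so. We write $\sim$ when a ratio tends to one.

**Theorem 6 (Bernstein–von Mises with large missing information).** *Let the ideal be exact. Suppose there are closed intervals $U_n\subset\Theta$, positive functions $J_n$ on $U_n$, and numbers $\epsilon_n>0$ with the following properties.*

*(a) Uniformly over $\theta,\theta'\in U_n$ with $0<|\theta-\theta'|\le\epsilon_n$, we have $\pi^*(\theta')\sim\pi^*(\theta)$, $J_n(\theta')\sim J_n(\theta)$, and*
$$\mathrm{KL}(p_\theta\|p_{\theta'})\sim4B(\theta,\theta')\sim\tfrac12J_n(\theta)(\theta-\theta')^2.$$

*(b) $B(\theta,\theta')\ge n^2$ for $\theta,\theta'\in U_n$ with $|\theta-\theta'|\ge\epsilon_n$.*

*(c) The maximum $H_n$ of $\pi^*/\sqrt{J_n}$ on $U_n$ is attained at distance at least $\epsilon_n$ from the endpoints, and $\pi^*(\Theta\setminus U_n)+e^{-n^2}\le H_n/n$.*

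*Then there are points $\tilde\theta_n\in U_n$ with $\pi^*(\tilde\theta_n)/\sqrt{J_n(\tilde\theta_n)}\sim H_n$ such that*
$$\hat\theta_n^*=\tilde\theta_n+O(\epsilon_n+1/n),\qquad \big\|q^*-\mathcal N\big(c_n,J_n(\tilde\theta_n)^{-1}\big)\big\|_{\rm TV}\to0,$$
*for some $c_n=\tilde\theta_n+O(\epsilon_n)$.*

*Proof sketch.* A conditional law captures mass at least $(1-o(1))\sqrt{2\pi}H_n$. Lemmas 2 and 3 show that no window does asymptotically better, and that a window doing as well is nearly Gaussian. See Appendix D. ∎

The theorem concerns a fixed data sequence. If its hypotheses hold in probability, then so do its conclusions, by passing to almost surely convergent subsequences.

## 4 Applications

We study three Gaussian settings. In each, the ideal is exact, the MLE $\hat\theta_n$ is efficient, and the posterior satisfies the Bernstein–von Mises theorem. Both our Assumption 1 and that of Wang and Blei hold. Appendix E verifies these facts.

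### 4.1 Bayesian moving average models

Consider $m$ independent series,
$$x_{it}=e_{it}+\theta e_{i,t-1},\qquad t=1,\dots,T_i,\qquad e_{it}\overset{iid}\sim\mathcal N(0,1),\tag{4}$$
with $n=\sum_iT_i$. The local variable is the presample innovation $z_i=e_{i0}$. Given $z_i$, the remaining innovations follow by recursion. This is a model of the form (1), and we use mean-field VB.

We take $1<a<\theta_0<b$, the noninvertible case. The parameter is identifiable, and $\Theta$ excludes both the unit root and the value $1/\theta_0$.

First let $m$ be fixed and $T_i=T\to\infty$. The limit in Theorem 5 is
$$K(\theta)=\frac12\Big(\frac{\theta_0^2}{\theta^2}-1\Big)-\log\frac{\theta_0}{\theta}+\frac{(\theta_0-\theta)^2}{2\theta^2(\theta^2-1)}.\tag{5}$$
For $s>0$, let $F_s(\theta)=K(\theta)+s\log\theta$. This function has a unique minimizer $\tau(s)$ on $[a,b]$, and $\tau(s)<\theta_0$. Define also the random power series
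$$G_i(\theta)=-\sum_{t\ge1}(-\theta)^{-t}x_{it}.$$

**Corollary 7.** *The following hold almost surely as $T\to\infty$.*

1. *If $m\ge2$, then $q^*$ converges weakly to the point mass at $\tau(1/m)<\theta_0$.*

2. *If $m=1$, then $q^*$ converges weakly to the point mass at $\theta_\infty$, the unique minimizer on $[a,b]$ of*
$$\theta\mapsto\begin{cases}F_1(\theta),&G_1'(\theta)\ne0,\\ F_{1/2}(\theta),&G_1'(\theta)=0.\end{cases}$$

*The law of $\theta_\infty$ has an atom at $\tau(1)$, of mass strictly between zero and one, and no other atom. In particular, $\theta_\infty$ is random and $P(\theta_\infty=\theta_0)=0$.*

*Proof sketch.* Given $\theta$, the data determine $z_i$ to precision $\theta^{-T}$, and its conditional mean is close to $G_i(\theta)$. A window therefore has width $\theta^{-T}$. At a common critical point of the $G_i$, the width increases to $\theta^{-T/2}$. Such points occur only when $m=1$. See Appendix F. ∎

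For example, let $\theta_0=2$ and $\Theta=(1.2,3)$. With two series, VB converges to about $1.71$. With one series, it converges either to about $1.56$ or to a zero of $G_1'$. The coefficients of $G_1$ decay geometrically, so the first observations influence the answer permanently.

Here the missing information is at most $n\theta_0^{2n/m}$, by (10) and (11) below. Its exponential rate is arbitrarily small for large $m$. So the condition $\log J_n=o(n)$ in Theorem 4 cannot be replaced by $\log J_n\le\gamma n$ for any $\gamma>0$.

### 4.2 Bayesian panel models

Now let the number of series in (4) grow. Write $T=\max_iT_i$, and let $nI_n$ be the Fisher information at $\theta_0$. The sequence $I_n$ is bounded away from zero and infinity.

**Corollary 8.** *Suppose $T/\log n\to\infty$ and $T/n\to0$. Then*
$$\hat\theta_n^*=\hat\theta_n-(1+o_P(1))\frac{T}{\theta_0\,nI_n}+o_P(n^{-1/2}).$$
*Hence $\sqrt{nI_n}(\hat\theta_n^*-\theta_0)\to\mathcal N(0,1)$ in distribution if and only if $T=o(\sqrt n)$. The VB posterior is within $o_P(1)$, in total variation, of a normal distribution with variance $\theta_0^{-2T(1+o_P(1))}$.*

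*Proof sketch.* The longest series dominate the missing information, so $\frac12\log J_n(\theta)$ has slope close to $T/\theta_0$. Theorem 6 converts this slope into a bias. See Appendix G. ∎

For a balanced panel, the threshold reads $T=o(m)$. For an unbalanced panel, only the longest series enters the numerator of the bias. This yields a counterexample in the most classical setting: one fixed model, i.i.d. observations, and one scalar local variable per observation.

**Corollary 9.** *Let the pairs $(T_i,x_i)$, $i=1,\dots,m$, be i.i.d., with $x_i$ following (4) given $T_i$. Suppose the law of $T_i\ge1$ is free of $\theta$, and $P(T_i>t)\sim t^{-\alpha}$ for some $\alpha>1$. Then the Fisher information $\mathcal I$ of one pair is finite and positive, and the exact posterior is asymptotically normal at rate $m^{-1/2}$.*

*Let $N\sim\mathcal N(0,1/\mathcal I)$, and let $W$ be independent of $N$ with the Fréchet law $P(W\le w)=e^{-w^{-\alpha}}$. Then, in distribution,*
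$$\begin{aligned}
\sqrt m\,(\hat\theta_n^*-\theta_0)&\to N,&&\alpha>2,\\
\sqrt m\,(\hat\theta_n^*-\theta_0)&\to N-W/(\theta_0\mathcal I),&&\alpha=2,\\
m^{1-1/\alpha}(\hat\theta_n^*-\theta_0)&\to-W/(\theta_0\mathcal I),&&1<\alpha<2.
\end{aligned}$$

*Proof sketch.* Condition on the lengths and apply Corollary 8. See Appendix G. ∎

As $\alpha$ ranges over $(1,2)$, the VB estimate attains every rate $m^{-\beta}$ with $0<\beta<1/2$.

### 4.3 Bayesian state space models with feedback

The last model has $n$ local variables. A plant with state $s_t$ is stabilized by feeding back its noisy output:
$$s_t=\theta s_{t-1}-x_{t-1}+z_t,\qquad x_t=s_t+e_t,\qquad t=1,\dots,n.\tag{6}$$
Here $s_0=x_0=0$, and all $z_t,e_t$ are independent standard normals. Let $0<a<1<b<2$. The closed loop is stable throughout $\Theta$, while the plant alone is explosive when $\theta>1$.

We let $\mathcal R$ contain all distributions on $\mathbb R^n$. The variational family is thus larger than the mean-field family, and only the independence of $\theta$ and $z$ is imposed.

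**Corollary 10.** *Take the disturbances $z_{1:n}$ as local variables. Almost surely, Theorem 5 applies with $\lambda(\theta)=\max(\log\theta,0)$, and the following hold.*

1. *If $\theta_0\le1$, VB is consistent.*
2. *If $\theta_0>1$, some neighborhood of $\theta_0$ has exponentially small VB mass.*
3. *There is $\eta>0$ such that, for every $\theta_0\in(1,1+\eta)$, $q^*$ converges weakly to the point mass at $1$.*

*If instead the states $s_{1:n}$ are the local variables, VB contracts at rate $n^{-1/2}$ for every $\theta_0$.*

*Proof sketch.* For $\theta>1$, the data fix $\sum_t\theta^{-t}z_t$ to precision $\theta^{-n}$. This direction changes with $\theta$, which makes every window exponentially narrow. The kink of $\lambda$ at $1$ gives part 3. See Appendix H. ∎

The penalty is the positive part of the Lyapunov exponent of the plant. For an interval of explosive plants, VB becomes certain that the plant has a unit root. The two choices of local variables give the same $M_n$ and the same ideal, yet only one is always consistent.

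## 5 Discussion

The VB ideal determines the frequentist behavior of VB only in combination with the missing information. Consistency tolerates any subexponential amount of it, and can fail at any exponential rate. Asymptotic normality can fail much earlier, even for i.i.d. data. In our examples the entire error comes from making $\theta$ independent of $z$.

These failures concern the global optimum, so better optimization does not remove them. The inconsistency also does not depend on leaving $q$ unrestricted. The proofs of Corollaries 7 and 10 show that a uniform $q$ on a short interval, with a Gaussian $r$, comes within $o(n)$ of the optimal ELBO. By Theorem 5, every subfamily containing such pairs has the same limiting behavior. Changing the local variables can help, as Corollary 10 shows.

We have treated a scalar parameter and linear recursions. With a vector parameter, windows can be narrow at different rates in different directions. For nonlinear recursions driven by latent noise, we expect Lyapunov exponents to govern $\lambda$, but we have not proved this. The local optima found by practical algorithms are a further open problem.

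# Appendix

Throughout, $c$ and $C$ are positive constants that are free of $n$ and may change from line to line. In almost sure arguments they may depend on the data sequence.

## A Proof of Lemma 3

Let $E_s=\{u:f_n(u)>e^{-s^2/2}\}$ for $s>0$. The hypothesis gives
$$|u-u'|\le\sqrt{2s^2+2t^2}\le s+t+\frac{(s-t)^2}{2(s+t)}\qquad(u\in E_s,\ u'\in E_t).\tag{7}$$
With $s=t$, the diameter of $E_s$ is at most $2s$. So is its Lebesgue measure $|E_s|$. Therefore
$$\int f_n=\int_0^\infty|E_s|\,se^{-s^2/2}ds\le\int_0^\infty2s^2e^{-s^2/2}ds=\sqrt{2\pi}.$$

Suppose $\int f_n\to\sqrt{2\pi}$. Since $|E_s|$ is nondecreasing in $s$, we must have $|E_s|\to2s$ for each $s$. The convex hull of $E_s$ then has length tending to $2s$. Call its midpoint $c_n(s)$. By (7),
$$\limsup_n|c_n(s)-c_n(t)|\le\frac{(s-t)^2}{2(s+t)}.$$
Divide the interval between $s$ and $1$ into $k$ equal parts and add these bounds. The total is $O(1/k)$, so $c_n(s)-c_n(1)\to0$.

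Put $c_n=c_n(1)$. The symmetric difference of $E_s$ and $(c_n-s,c_n+s)$ has measure at most $4s$, and this measure tends to zero. Its integral against $se^{-s^2/2}ds$ is the $L^1$ distance in the lemma. Dominated convergence completes the proof. ∎

## B Proof of Theorem 4

**Part 1.** Let $r$ satisfy (2). On $|\theta-\theta_0|\le J_n^{-1/2}$ we have $w_r\ge e^{-1}$ and $\pi^*\ge\sqrt n/O_P(1)$. Hence
$$-\log Z(r^*)\le-\log Z(r)\le\tfrac12\log(J_n/n)+O_P(1).$$
Lemma 1 gives $q^*\le\pi^*/Z(r^*)$. By Jensen's inequality and Assumption 1,
$$\kappa n\int(\theta-\theta_0)^2q^*\le\log\int e^{\kappa n(\theta-\theta_0)^2}q^*\le\tfrac12\log(J_n/n)+O_P(1).$$

**Part 2.** Take the uniform prior on $(-1,1)$ and $\theta_0=0$. Put $\Lambda=\log(J_n/n)$ and $t_n=\{(\Lambda-\Lambda^{3/4})/n\}^{1/2}$, so that $t_n\to0$. Given $\theta$, draw independently
$$x_i\sim\mathcal N(\theta,1),\qquad z_i\sim\mathcal N\big(\sqrt{J_n/n}\,\min(\theta-t_n,0),\,1\big),\qquad i\le n.$$
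The ideal is exact and equals $\mathcal N(\bar x,1/n)$ restricted to $\Theta$. So Assumption 1 holds for all $\kappa<1/2$. Also $\mathrm{KL}(p_0\|p_\theta)\le J_n\theta^2/2$, which gives (2).

The window of $\mathcal N(0,1)^{\otimes n}$ equals one on $[t_n,1)$. Integrating $\pi^*$ over $[t_n,t_n+n^{-1/2}]$ yields
$$Z(r^*)\ge\exp\{-\Lambda/2+\Lambda^{3/4}/2-O_P(\Lambda^{1/2})\}.$$
On $U=(-1,t_n)$ we have $B(\theta,\theta')=J_n(\theta-\theta')^2/8$. By Lemma 2,
$$\int_U\pi^*w_{r^*}\le\sup\pi^*\cdot\sqrt{8\pi/J_n}=O_P(e^{-\Lambda/2}).$$
Thus $q^*(U)\to0$ in probability, and $\int\theta^2q^*\ge(1-o_P(1))\Lambda/n$. Part 1 with $\kappa\uparrow1/2$ gives the matching upper bound. ∎

## C Proof of Theorem 5

If $|\theta'-\theta|<\epsilon$, then $U_{\epsilon'}(\theta')\subset U_\epsilon(\theta)$ for small $\epsilon'$. Since $v_n$ is monotone, (3) shows that $\lambda$ is lower semicontinuous. Hence $F=K+\lambda$ attains its minimum $F_*$.

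Define
$$Y(r,U)=\int_Up(\theta)e^{M_n(\theta)-M_n(\theta_0)}w_r(\theta)\,d\theta.$$
Then $q_r(U)=Y(r,U)/Y(r,\Theta)$, and $Y(r,\Theta)$ is proportional to $Z(r)$. The prior is bounded above and below, and $K$ is continuous. So (3) and the uniform convergence give
$$\lim_{\epsilon\downarrow0}\limsup_n\Big|\frac1n\log\sup_rY(r,U_\epsilon(\theta))+F(\theta)\Big|=0.$$

At a minimizer of $F$, this yields $\sup_rY(r,\Theta)\ge e^{-nF_*-o(n)}$. Each point of the compact set $[a,b]\setminus O$ has $F>F_*$. A finite cover therefore gives $c>0$ with $\sup_rY(r,\Theta\setminus O)\le e^{-n(F_*+2c)}$ for large $n$.

Consequently $q_r(\Theta\setminus O)\le e^{-cn}$ eventually, whenever $\log Z(r)$ is within $o(n)$ of its maximum. This covers $q^*$.

If the ELBO of $(q,r)$ is within $o(n)$ of its maximum, Lemma 1 shows that $r$ has this property and that $\mathrm{KL}(q\|q_r)=o(n)$. The data processing inequality for the event $\Theta\setminus O$ then gives
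$$cn\,q(\Theta\setminus O)\le\mathrm{KL}(q\|q_r)+\log2=o(n).\qquad∎$$

## D Proof of Theorem 6

Let $\theta^\circ$ attain $H_n$. Conditions (a) and (b), applied at distance exactly $\epsilon_n$, show that $J_n\epsilon_n^2\to\infty$ uniformly on $U_n$. Integrating the window of $p_{\theta^\circ}$ over $|\theta-\theta^\circ|\le\epsilon_n$ and using (a) gives
$$Z(r^*)\ge(1-o(1))\sqrt{2\pi}\,H_n.$$

Write $w=w_{r^*}$ and $\Omega=\{\theta\in U_n:w(\theta)>e^{-n^2}\}$. By (c), $\int_{\Theta\setminus\Omega}\pi^*w\le H_n/n$. So $q^*(\Theta\setminus\Omega)=O(1/n)$, and $\Omega$ is not empty.

By Lemma 2, any two points of $\Omega$ have $B<n^2$. By (b), the diameter of $\Omega$ is at most $\epsilon_n$. Choose any $\tilde\theta_n\in\Omega$. Since $\Theta$ is bounded, $\hat\theta_n^*=\tilde\theta_n+O(\epsilon_n+1/n)$.

By (a) and Lemma 2, there is a number $\tilde J\sim J_n(\tilde\theta_n)$ such that $w(\theta)w(\theta')\le e^{-\tilde J(\theta-\theta')^2/4}$ on $\Omega$. Hence Lemma 3 applies to $f_n(u)=(w1_\Omega)(\tilde\theta_n+u/\sqrt{\tilde J})$. Also $\pi^*\sim\pi^*(\tilde\theta_n)$ on $\Omega$. Therefore
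$$(1-o(1))\sqrt{2\pi}\,H_n\le\int_\Omega\pi^*w\sim\frac{\pi^*(\tilde\theta_n)}{\sqrt{J_n(\tilde\theta_n)}}\int f_n.$$
The two factors on the right are at most $H_n$ and $\sqrt{2\pi}$, respectively. So each is asymptotic to its bound.

The second part of Lemma 3 now shows that $f_n/\int f_n$ approaches a unit-variance normal density in $L^1$. Its center can be taken in the convex hull of $\{f_n>0\}$, by Appendix A. Undoing the change of variable gives the total variation statement, with $|c_n-\tilde\theta_n|\le\epsilon_n$. ∎

## E Regularity of the examples

In all our examples $p_\theta$ is a nondegenerate Gaussian that depends continuously on $\theta\in[a,b]$. Replacing $r$ by the Gaussian with the same mean and covariance does not increase any $\mathrm{KL}(r\|p_\theta)$, and it preserves product form. On the Gaussians, $Z$ is continuous and positive. It tends to zero as the mean and the positive definite covariance leave compact sets. So $r^*$ exists.

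**Lemma 11.** *Let $x\sim\mathcal N(0,\Sigma_\theta)$ in $\mathbb R^n$. Suppose that $\Sigma_\theta^{-1}$, $\Sigma_\theta$, and the first three derivatives of $\Sigma_\theta$ are bounded in operator norm, uniformly in $n$ and $\theta\in[a,b]$. Suppose also that $\|\Sigma_\theta-\Sigma_{\theta'}\|_F^2\ge cn(\theta-\theta')^2$. Let $\ell$ be the log likelihood, $K_n(\theta)=E\{\ell(\theta_0)-\ell(\theta)\}/n$, and $I_n=K_n''(\theta_0)$. Then:*

1. *$c(\theta-\theta_0)^2\le K_n(\theta)\le C(\theta-\theta_0)^2$, and hence $I_n\asymp1$.*
2. *Almost surely, $|x|^2=O(n)$ and $\sup_\theta|\ell(\theta_0)-\ell(\theta)-nK_n(\theta)|=o(n)$.*
3. *Uniformly in $\theta$, $\ell'(\theta)=O_P(n)$ and $\ell''(\theta)=-nI_n+O(n|\theta-\theta_0|)+O_P(\sqrt n)$.*
4. *LAN holds, uniformly consistent tests exist, and $\sqrt{nI_n}(\hat\theta_n-\theta_0)\to\mathcal N(0,1)$ in distribution. The posterior satisfies Assumption 1 and the Bernstein–von Mises theorem.*

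*Proof.* We have $2nK_n(\theta)=\sum_j(\nu_j-1-\log\nu_j)$, where the eigenvalues $\nu_j$ of $\Sigma_\theta^{-1}\Sigma_{\theta_0}$ lie in a fixed compact subset of $(0,\infty)$. This sum is comparable to $\|\Sigma_\theta-\Sigma_{\theta_0}\|_F^2$, which proves part 1.

Let $X=\ell-E\ell$. For $j\le3$, $X^{(j)}(\theta)$ is a centered Gaussian quadratic form with a bounded matrix. Its fourth moment is therefore at most $Cn^2$. The inequality $\sup|g|\le|g(\theta_0)|+\int|g'|$ gives $E\sup|X^{(j)}|^4\le Cn^2$ for $j\le2$. The same moment bound holds for $|x|^2-E|x|^2$. Part 2 follows by Borel–Cantelli. Part 3 follows because the first three derivatives of $K_n$ are bounded.

The bound on $X'$ also gives, uniformly in $\theta$,
$$\ell(\theta)-\ell(\theta_0)=-nK_n(\theta)+O_P(\sqrt n)\,|\theta-\theta_0|.\tag{8}$$
With part 1, this proves Assumption 1 and $\hat\theta_n-\theta_0=O_P(n^{-1/2})$. All constants are uniform in the true value, so tests based on $|\hat\theta_n-\theta_0|$ are uniformly consistent.

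The score $\ell'(\theta_0)$ is a sum of independent centered $\chi_1^2$ variables with bounded weights, and its variance is $nI_n$. It is asymptotically normal by Lyapunov's theorem. Part 3 then gives LAN and the normality of the MLE. Finally, (8) dominates the tails of the rescaled posterior, so LAN gives the Bernstein–von Mises theorem. ∎

**Model (4).** The covariance is block diagonal, with tridiagonal Toeplitz blocks. Its eigenvectors are free of $\theta$. Its eigenvalues are $f_\theta(\pi j/(T_i+1))$ for $1\le j\le T_i$, where
$$f_\theta(\omega)=1+\theta^2+2\theta\cos\omega\in[(a-1)^2,(b+1)^2].$$
The diagonal entries $1+\theta^2$ give the Frobenius bound. So Lemma 11 holds, with constants free of the lengths. For equal lengths $T\to\infty$, Riemann sums give, uniformly in $\theta$,
$$K_n(\theta)\to K(\theta)=\frac1{2\pi}\int_0^\pi\Big(\frac{f_{\theta_0}}{f_\theta}-1-\log\frac{f_{\theta_0}}{f_\theta}\Big)d\omega.\tag{9}$$
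The averages over $[0,\pi]$ of $\log f_\theta$, $1/f_\theta$, and $\cos\omega/f_\theta$ are $2\log\theta$, $1/(\theta^2-1)$, and $-1/\{\theta(\theta^2-1)\}$. Substituting them yields (5).

**Model (6).** Let $S$ be the lower shift matrix, $D_\theta=I-\theta S$, and $\Phi_\theta=I-(\theta-1)S$. Then $\Phi_\theta x=z+D_\theta e$, so
$$\Sigma_\theta=\Phi_\theta^{-1}(I+D_\theta D_\theta^\top)\Phi_\theta^{-\top}.$$
The operator norm bounds hold because $\sup_\theta|\theta-1|<1$.

Replacing $S$ by the cyclic shift changes $\Sigma_\theta$ by a matrix of rank at most four. The new matrix obeys the same norm bounds. It is circulant, with eigenvalues $f_\theta(2\pi j/n)$, where now
$$f_\theta(\omega)=\frac{1+|1-\theta e^{i\omega}|^2}{|1-(\theta-1)e^{i\omega}|^2}.$$
The replacement changes $(\Sigma_\theta-\Sigma_{\theta'})/(\theta-\theta')$ by a matrix of bounded rank and norm. Since $f_\theta(\pi)=1+2/\theta+2/\theta^2$, we have $\partial_\theta f_\theta(\omega)\le-c$ for $\omega$ near $\pi$. These two facts give the Frobenius bound for large $n$. The replacement also changes the trace and the log determinant in $nK_n$ by $O(1)$. Hence (9) holds uniformly with this $f_\theta$.

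## F Proof of Corollary 7

**The conditional law.** Consider one series of length $T$. Solving (4) gives
$$e_t=(-\theta)^t\Big\{z+\sum_{k=1}^t(-\theta)^{-k}x_k\Big\},\qquad0\le t\le T.$$
The joint density of $(z,x)$ is proportional to $\exp(-\sum_{t=0}^Te_t^2/2)$. Thus $p_\theta=\mathcal N(\mu_T(\theta),1/A_T(\theta))$, where
$$A_T(\theta)=\sum_{t=0}^T\theta^{2t},\qquad\mu_T(\theta)=-\sum_{k=1}^T\frac{1-\theta^{-2(T+1-k)}}{1-\theta^{-2(T+1)}}(-\theta)^{-k}x_k.$$

Fix $\rho\in(1,a)$ and put $\xi=\sum_k\rho^{-k}|x_k|$, so that $E\xi^2\le C$. The coefficient of $x_k$ in $\mu_T$ is analytic and bounded by $C\rho^{-k}$ on the complex region $|\theta|>\rho$. Cauchy's estimates and the formula for $A_T$ give, on $[a,b]$,
$$|\mu_T'|+|\mu_T''|\le C\xi,\qquad\theta^{2T}\le A_T\le C\theta^{2T},\qquad(\log A_T)'=2T/\theta+O(1).\tag{10}$$
By dominated convergence, $\mu_T\to G$ in $C^2[a,b]$ almost surely.

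For two laws $\mathcal N(\mu,1/A)$ and $\mathcal N(\bar\mu,1/\bar A)$,
$$\begin{aligned}\mathrm{KL}&=\tfrac12\Big(\frac{\bar A}A-1-\log\frac{\bar A}A\Big)+\tfrac12\bar A(\mu-\bar\mu)^2,\\ B&=\tfrac12\log\frac{A+\bar A}{2\sqrt{A\bar A}}+\frac{A\bar A}{4(A+\bar A)}(\mu-\bar\mu)^2.\end{aligned}\tag{11}$$
Both quantities add over independent series.

**Critical points.** With $y=1/\theta$,
$$G=\theta_0ye_0+(1-\theta_0y)\sum_{k\ge1}(-1)^{k-1}y^ke_k=Y_1y+Y_2y^2+R(y).$$
Here $(Y_1,Y_2)=(\theta_0e_0+e_1,-\theta_0e_1)$ has a positive density on $\mathbb R^2$. It is independent of the analytic function $R$. Critical points of $G$ solve $Y_1+2Y_2y+R'(y)=0$. In particular, a fixed point is almost surely not critical.

A degenerate critical point also solves $2Y_2+R''(y)=0$. Given $R$, these two equations confine $(Y_1,Y_2)$ to a $C^1$ curve, which has probability zero. So, almost surely, the critical points in $[a,b]$ are interior, nondegenerate, and finite in number. By independence, two series almost surely share no critical point. We work on these events.

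**The width exponent.** Fix $\theta\in[a,b]$. Let $k=2$ if $m=1$ and $G_1'(\theta)=0$, and let $k=1$ otherwise. We claim that $\lambda(\theta)=(\log\theta)/(mk)$.

For some series, $|\mu_T^{(k)}|\ge c$ on $U=U_\epsilon(\theta)$ when $\epsilon$ is small and $T$ is large. It follows that, for every $g\in\mathbb R$ and $s>0$,
$$\big|\{\theta'\in U:|\mu_T(\theta')-g|\le s\}\big|\le Cs^{1/k}.$$
This is immediate for $k=1$. For $k=2$, remove the interval on which $|\mu_T'|\le\sqrt s$, whose length is $O(\sqrt s)$. On each of the at most two remaining intervals, the set has measure at most $2\sqrt s$.

By (10) and (11), $B(\theta',\theta'')\ge(\theta-\epsilon)^{2T}\{\mu_T(\theta')-\mu_T(\theta'')\}^2/8$ on $U$. Lemma 2 and the sublevel bound give
$$v_n(U)\le C(\theta-\epsilon)^{-T/k}.$$

For the reverse bound, put $\theta_T=\theta$ if $k=1$. If $k=2$, let $\theta_T\to\theta$ be a zero of $\mu_T'$. Such a zero exists because $G_1'$ changes sign at $\theta$. For $|h|\le\theta_T^{-T/k}$, (10) and (11) give
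$$\mathrm{KL}(p_{\theta_T}\|p_{\theta_T+h})\le C(T^2h^2+\theta_T^{2T}h^{2k})\le C.$$
Hence $v_n(U)\ge c\,\theta_T^{-T/k}$. Since $n=mT$, the claim follows, and Theorem 5 applies by Lemma 11 and (9).

**The minimizers.** As a function of $u=\log\theta$, $K$ is strictly convex on $(0,\log\theta_0]$. Indeed, the first two terms of (5) are together strictly convex. The third is half the product of $(\theta_0e^{-u}-1)^2$ and $1/(e^{2u}-1)$, which are nonnegative, decreasing, and convex there.

Also $K(\theta)\to\infty$ as $\theta\downarrow1$. By (9), $K'\ge0$ on $[\theta_0,\infty)$, because $f_\theta(\omega)$ increases in $\theta>1$. Thus $F_s'$ has exactly one zero on $(1,\infty)$. This zero lies below $\theta_0$, and $F_s'$ passes there from negative to positive. So $\tau(s)$ is unique and less than $\theta_0$. Part 1 follows.

For $m=1$, the candidates are $\tau(1)$, with value $F_1(\tau(1))$, and the critical points, with values given by $F_{1/2}$. We rule out ties. At most two fixed points satisfy $F_{1/2}=F_1(\tau(1))$, and almost surely neither is critical.

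A tie between critical points $\theta<\theta'$ requires $\theta'=\phi(\theta)$, where the $C^1$ map $\phi$ matches equal values on the two monotone branches of $F_{1/2}$. Given $R$, the two critical point equations then express $(Y_1,Y_2)$ as a $C^1$ function of $\theta$. This again has probability zero. So $\theta_\infty$ is almost surely unique. It has no atom other than $\tau(1)$, since a fixed point is almost surely not critical.

Finally, the event $\|R\|_{C^2}\le M$ has positive probability for some $M$. On this event, if $|Y_2|<1$ and $Y_1$ is large, there is no critical point, and $\theta_\infty=\tau(1)$.

On the other hand, $F_{1/2}(\tau(1))<F_1(\tau(1))$. So $F_{1/2}<F_1(\tau(1))$ on some open subinterval of $\Theta$. If $Y_2$ is large and $-Y_1/(2Y_2)$ is close to the reciprocal of its midpoint, this subinterval contains a critical point. Then $\theta_\infty\ne\tau(1)$. Both cases have positive probability. ∎

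## G Proofs of Corollaries 8 and 9

Number the series so that $T_1=T$. Write $A_i,\mu_i,\xi_i$ for the quantities of Appendix F belonging to series $i$. We apply Theorem 6 with
$$U_n=\{|\theta-\theta_0|\le(T/n)^{1/4}\},\qquad\epsilon_n=\theta_0^{-T/2},\qquad J_n(\theta)=\sum_iA_i(\theta)\mu_i'(\theta)^2.$$
Since $T/\log n\to\infty$, anything exponentially small in $T$ is smaller than every negative power of $n$. All estimates below are uniform on $U_n$.

**Step 1: the size of $J_n$.** The variable $\mu_1'(\theta_0)$ is centered Gaussian. Its variance is bounded below, because $\Sigma_{\theta_0}\succeq(a-1)^2I$ and its coefficient of $x_{11}$ tends to $-\theta_0^{-2}$. Also $\mu_1''=O_P(1)$, and $U_n$ shrinks to $\theta_0$. With (10) and $A_i\le A_1$, we obtain
$$1/|\mu_1'|=O_P(1),\qquad A_1/J_n=O_P(1),\qquad J_n/A_1=O_P(n).\tag{12}$$
In particular, $J_n=\theta_0^{2T(1+o_P(1))}$.

**Step 2: the slope of $\log J_n$.** We have
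$$(\log J_n)'=\sum_i\frac{A_i\mu_i'^2}{J_n}(\log A_i)'+\frac2{J_n}\sum_iA_i\mu_i'\mu_i''.$$
Fix $\eta>0$. A series with $T_i\le(1-\eta)T$ has $A_i/A_1\le Ca^{-2\eta T}$. By (10) and (12), all such series together contribute $o_P(1)$ to each sum. Their total weight $\sum A_i\mu_i'^2/J_n$ is also $o_P(1)$. The first sum is a weighted average, and $\eta$ is arbitrary, so it equals $(2+o_P(1))T/\theta_0$.

At most $2n/T$ series have $T_i>T/2$. By Cauchy–Schwarz, their contribution to the second sum has absolute value at most
$$C\Big(\frac{A_1}{J_n}\sum_{T_i>T/2}\xi_i^2\Big)^{1/2}=O_P(\sqrt{n/T}).$$
Therefore
$$\tfrac12(\log J_n)'=T/\theta_0+o_P(T+\sqrt n).\tag{13}$$

**Step 3: the penalized maximum.** Put
$$\Psi=\log\pi^*-\tfrac12\log J_n,\qquad\theta^\dagger=\hat\theta_n-\frac T{\theta_0nI_n},\qquad d_n=\frac Tn+\frac1{\sqrt n}.$$
Lemma 11 and (13) give
$$\Psi'(\theta)=-nI_n\{(1+o_P(1))(\theta-\theta^\dagger)+o_P(d_n)\}.$$
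Also $\theta^\dagger-\theta_0=O_P(d_n)$, and $d_n$ is negligible relative to the length of $U_n$.

Fix $\eta>0$. With probability tending to one, wherever $|\theta-\theta^\dagger|\ge\eta d_n$, the derivative $\Psi'$ points toward $\theta^\dagger$ and has magnitude at least $nI_n\eta d_n/2$. So at any point at distance at least $2\eta d_n$ from $\theta^\dagger$, $\Psi$ falls short of its maximum by at least $nI_n\eta^2d_n^2/2\ge c\eta^2$. Hence every point where $\Psi$ is within $o_P(1)$ of its maximum equals $\theta^\dagger+o_P(d_n)$.

**Step 4: the hypotheses of Theorem 6.** Let $|h|\le\epsilon_n$. Both $\log\pi^*$ and $\log J_n$ have derivatives $O_P(n)$, so their increments are $o_P(1)$.

By (10), $A_i(\theta+h)/A_i(\theta)=1+O(T|h|)$. The first terms in (11) therefore sum to $O(mT^2h^2)=o_P(J_nh^2)$. For the second terms, use the norm $\|y\|^2=\sum_iA_i(\theta)y_i^2$. Then $\|\mu'(\theta)\|^2=J_n(\theta)$, and
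$$\|\mu(\theta+h)-\mu(\theta)-h\mu'(\theta)\|\le Ch^2\Big(A_1\sum_i\xi_i^2\Big)^{1/2}=o_P(|h|\sqrt{J_n}).$$
Thus $\mathrm{KL}\sim J_nh^2/2$ and $B\sim J_nh^2/8$, which proves (a).

If $|\theta-\theta'|\ge\epsilon_n$, the first series alone gives
$$B(\theta,\theta')\ge\tfrac18\,\epsilon_n^2\inf_{U_n}A_1\,\inf_{U_n}\mu_1'^2\ge\theta_0^{T(1-o_P(1))}.$$
This proves (b).

By Step 3, the maximizer of $\Psi$ is far from the endpoints of $U_n$. With probability tending to one, $H_n\ge\pi^*(\theta_0)/\sqrt{J_n(\theta_0)}\ge e^{-CT}$. Assumption 1 gives $\pi^*(\Theta\setminus U_n)=O_P(e^{-\kappa\sqrt{nT}})$. Since $T=o(\sqrt{nT})$, (c) holds.

Theorem 6 and Step 3 now give $\hat\theta_n^*=\theta^\dagger+o_P(d_n)$. Step 1 gives the variance of the normal approximation. The criterion $T=o(\sqrt n)$ follows from the asymptotic normality of $\hat\theta_n$. This proves Corollary 8. ∎

**Proof of Corollary 9.** By Lemma 11, a series of length $t$ has Fisher information between $ct$ and $Ct$. Since $ET_i<\infty$, we have $0<\mathcal I<\infty$. The law of large numbers gives $n/m\to ET_i$ and $nI_n/m\to\mathcal I$. The lengths are ancillary, and the constants in Lemma 11 do not depend on them. So its regularity conclusions hold at rate $m^{-1/2}$.

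Next, $P(T\le wm^{1/\alpha})=\{1-P(T_i>wm^{1/\alpha})\}^m\to e^{-w^{-\alpha}}$. Thus the conditions of Corollary 8 hold in probability. Apply that corollary conditionally on the lengths, along subsequences on which its conditions hold almost surely. This gives
$$\hat\theta_n^*-\theta_0=(\hat\theta_n-\theta_0)-(1+o_P(1))\frac T{\theta_0m\mathcal I}+o_P(m^{-1/2}).$$
Given the lengths, $\sqrt m(\hat\theta_n-\theta_0)$ converges in distribution to $N$. It is therefore asymptotically independent of $T/m^{1/\alpha}$. Comparing $m^{1/\alpha-1}$ with $m^{-1/2}$ gives the three cases. ∎

## H Proof of Corollary 10

Since $\Phi_\theta x=z+D_\theta e$, the law $p_\theta$ is Gaussian, with mean and covariance
$$\mu_\theta=(I+D_\theta D_\theta^\top)^{-1}\Phi_\theta x,\qquad V_\theta=\{I+(D_\theta D_\theta^\top)^{-1}\}^{-1}.$$
We have $|\mu_\theta-\mu_{\theta'}|\le C|\theta-\theta'||x|$. Because $\|D_\theta\|\le3$,
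$$\tfrac1{10}D_\theta D_\theta^\top\preceq V_\theta\preceq D_\theta D_\theta^\top.\tag{14}$$

**Lower bound on the width.** Let $\Gamma=n\max(1,\theta)^n$, so that $\|D_\theta^{-1}\|\le\Gamma$. Let $|h|\le1/(n\Gamma)$. Polynomials in $S$ commute, so
$$D_{\theta+h}^{-1}=(I-hSD_\theta^{-1})^{-1}D_\theta^{-1}.$$
Hence $|D_{\theta+h}^{-1}y|=(1+O(1/n))|D_\theta^{-1}y|$, uniformly in $y$. Since $y^\top V_\theta^{-1}y=|y|^2+|D_\theta^{-1}y|^2$, all eigenvalues of $V_{\theta+h}^{-1}V_\theta$ are $1+O(1/n)$. The Gaussian KL formula gives
$$\mathrm{KL}(p_\theta\|p_{\theta+h})\le C/n+C\Gamma^2h^2|x|^2=O(1)$$
almost surely. So $v_n(U_\epsilon(\theta))\ge cn^{-2}\max(1,\theta)^{-n}$. Since $v_n\le b-a$, this proves $\lambda(\theta)=0$ for $\theta\le1$.

**Upper bound on the width.** Let $\theta,\theta'>1$ be distinct, and let $n\ge2$. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $V_\theta^{-1}V_{\theta'}$. Dropping the mean term from the Gaussian formula for $B$ gives
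$$e^{-B(\theta,\theta')}\le\prod_j\Big(\frac{2\sqrt{\nu_j}}{1+\nu_j}\Big)^{1/2}\le2(\nu_n/\nu_1)^{1/4}.$$
In the last step we kept the two extreme factors, since every factor is at most one.

Take $y=(\theta^{-t})_{t\le n}$. The only nonzero entry of $D_\theta^\top y$ is the last, which equals $\theta^{-n}$. The first entry of $D_{\theta'}^\top y$ is $(\theta-\theta')/\theta^2$. By (14) and $\theta<2$,
$$\nu_1\ge\frac{y^\top V_{\theta'}y}{y^\top V_\theta y}\ge\frac{(\theta-\theta')^2\theta^{2n}}{160}.$$
By symmetry, $1/\nu_n\ge(\theta-\theta')^2\theta'^{2n}/160$. Therefore
$$e^{-B(\theta,\theta')}\le\min\Big\{1,\frac{26}{|\theta-\theta'|(\theta\theta')^{n/2}}\Big\}.$$
When $\theta-\epsilon>1$, Lemma 2 gives $v_n(U_\epsilon(\theta))\le Cn(\theta-\epsilon)^{-n}$. Thus $\lambda(\theta)=\log\theta$ for $\theta>1$, and Theorem 5 applies.

**The minimizers.** By Lemma 11 and (9), $K$ is smooth in $(\theta,\theta_0)$ and vanishes at $\theta=\theta_0$. It satisfies $K(\theta)\ge c(\theta-\theta_0)^2$, with $c$ free of $\theta_0$.

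If $\theta_0\le1$, then $\theta_0$ is the only zero of the nonnegative function $K+\lambda$. This proves part 1.

If $\theta_0>1$, then $(K+\lambda)'(\theta_0)=1/\theta_0\ne0$. So $\theta_0$ lies outside the closed set of minimizers. This proves part 2.

For part 3, choose a neighborhood of $(\theta,\theta_0)=(1,1)$ on which $K''>0$ and $|K'|<1/2$. Every minimizer satisfies $c(\theta-\theta_0)^2\le\log\theta_0$. It therefore lies in this neighborhood when $\theta_0>1$ is close enough to $1$. There, $K+\lambda=K$ is strictly decreasing for $\theta\le1$. For $\theta>1$, its derivative exceeds $1/\theta-1/2>0$. So $1$ is the unique minimizer.

**States as local variables.** The joint density of $(s,x)$ is proportional to $\exp(-|D_\theta s+Sx|^2/2-|x-s|^2/2)$. The conditional law of $s$ thus has precision $I+D_\theta^\top D_\theta$ and mean $(I+D_\theta^\top D_\theta)^{-1}(x-D_\theta^\top Sx)$. The precision has eigenvalues in $[1,10]$ and a bounded derivative. Hence
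$$\mathrm{KL}(p_{\theta_0}\|p_\theta)\le C(n+|x|^2)(\theta-\theta_0)^2.$$
So (2) holds with $J_n=Cn$, and Theorem 4 gives the rate $n^{-1/2}$. ∎
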